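# Mutual Information of Random Networks with Tied Weights in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does the noisy output of a wide random network reveal about its input? Exact answers, proved or conjectured, have been available for chains and trees of layers with independent weight matrices. This leaves out recurrent networks, tied autoencoders, skip connections, and learning algorithms that pass over the same data repeatedly. We determine the limiting mutual information for every network built from finitely many Lipschitz coordinatewise maps and multiplications by Haar or Gaussian matrices. Each matrix and its transpose may be used any number of times. The limit is a finite-dimensional constrained minimum, valid at every signal-to-noise ratio, and it also gives the minimum mean-squared error. The proof treats the weights as observations of the activations. As one application, we obtain the exact amount of label information in weights released after gradient descent.

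## 1. Introduction

A basic task in machine learning is *inference in a generative model*: recovering hidden causes from what a known network produces. The mutual information between input and output, and the minimum mean-squared error (MMSE), set the limits for any method of doing so.

This paper computes these limits for networks that reuse their weights. A typical example is the recurrent network

$$x_{j+1}=\varphi(Wx_j+\xi^{(j)}),\qquad y_j=x_j+\text{noise},\tag{1}$$

where $W$ is a known random $n\times n$ matrix, $\varphi$ acts coordinatewise, and the inputs $\xi$ are hidden. We ask for the limit of $n^{-1}I(\xi;y\mid W)$ as $n\to\infty$.

The *forward* statistics of such networks are well understood (Sompolinsky et al., 1988; Yang, 2020). They do not answer the question: Section 5 gives two networks with the same limiting law of activations and different mutual information. Existing proofs for deep networks remove one independent layer at a time. In (1) this is impossible, because all layers share a matrix whose inputs depend on its earlier outputs.

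**Summary of Contributions.** Theorem 1 gives the limiting mutual information and MMSE. It allows (i) any finite computation graph; (ii) repeated use of each matrix and its transpose; (iii) Haar matrices, square orthogonally invariant matrices with bounded spectrum, and Gaussian matrices of any aspect ratio; (iv) any i.i.d. input with finite variance; and (v) every noise level. We assume neither high temperature nor uniqueness of a fixed point.

**Prior Work.** The limit is known for one Gaussian layer (Barbier et al., 2019), for two independent Gaussian layers (Gabrié et al., 2018), and for any number of them (Chen & Xia, 2021). These results confirm predictions of Manoel et al. (2017).

For orthogonally invariant weights, Gabrié et al. (2018) conjectured a formula for chains and Reeves (2017) for trees. Both assume independent matrices. A single linear layer was treated by Barbier et al. (2018) for certain product ensembles, and by Li et al. (2024) at high temperature. More recently, Zhang et al. (2026) analyzed message passing for one orthogonally invariant nonlinear layer, and OpenAI (2026) computed the pressure of orthogonally invariant spin glasses without a planted signal.

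Our contribution is to remove both the independence of the layers and the tree structure. We know of no earlier formula, even a conjectured one, in this generality.

**Weights as Observations.** The network uses a Haar matrix $O$ only through finitely many input–output pairs, which we collect as $OU=V$. The rows of $(U,V)$ are nearly independent, and given $(U,V)$ the matrix is uniform subject to this constraint. This is the conditioning argument behind state evolution (Bolthausen, 2014; Rangan et al., 2019). We therefore regard $O$ as an observation of the signal $(U,V)$, and weaken that observation continuously.

Integration by parts on the rotation group gives a first-order equation for the limiting information. We then identify its solution, including at phase transitions. The general strategy is that of the Hamilton–Jacobi method (Chen et al., 2022), and monotonicity of MMSE matrices was used in related interpolations by Reeves (2020). The equation and the two comparison arguments needed here are derived in full.

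## 2. Mutual Information: System Model

**Large System Limit:** All vectors lie in $\mathbb R^n$ and $n\to\infty$. The architecture and all scalar functions stay fixed.

**Known parameters:** Coordinate $i$ carries a deterministic parameter $a_i$ in a compact set $\mathcal A\subset\mathbb R^d$. These parameters hold biases, masks and singular values.

**Hidden input:** The rows $\xi_i\in\mathbb R^{d}$ of $\xi$ are i.i.d. They hold the input and any internal noise.

**Weights:** The matrices $O=(O_1,\dots,O_m)$ are independent, Haar distributed on $SO(n)$, and independent of $\xi$.

**Network:** Vectors $x_1,\dots,x_L$ are computed in order. Each step has one of the forms

$$x_{\ell,i}=\varphi_\ell(a_i,\xi_i,x_{1,i},\dots,x_{\ell-1,i}),\qquad x_\ell=O_ex_j,\qquad x_\ell=O_e^{\mathsf T}x_j\qquad(j<\ell).\tag{2}$$

The same index $e$ may occur in any number of steps.

**Observation:** The columns of $z\in\mathbb R^{n\times r}$ are some of the $x_\ell$. We observe $O$ and $Y=z+N$, where $N$ is independent standard Gaussian noise. The quantity of interest is $n^{-1}I(\xi;Y\mid O)$.

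## 3. Reducing the Network to a Scalar Model

**Representation of the Weights.** A matrix $W=O_2\,\mathrm{diag}(s)\,O_1$ is three steps of (2), with $s_i$ included in $a_i$. This use of the singular value decomposition follows Fletcher et al. (2018). Emami et al. (2020) extended it to correlated features by adding a layer for the covariance.

A matrix with i.i.d. $\mathcal N(0,1/n)$ entries has this form. The vector $s$ lists its singular values in random order, with one of them carrying the sign of the determinant. Multiplication by $0$–$1$ masks gives rectangular Gaussian matrices. Symmetric matrices $O^{\mathsf T}\mathrm{diag}(s)O$ are covered too.

**Scalar Model.** Let $\bar a$ have the limiting empirical law of the $a_i$, and let $\bar\xi$ be an independent copy of $\xi_1$. We define random variables $\bar x_1,\dots,\bar x_L$. For each $e$ we also build two lists $\bar u_e,\bar v_e$ of random variables, initially empty.

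1. For a coordinatewise step, set $\bar x_\ell=\varphi_\ell(\bar a,\bar\xi,\bar x_1,\dots,\bar x_{\ell-1})$.
2. For a step $x_\ell=O_ex_j$, let $b=\mathbb E[\bar u_e\bar x_j]$ and $\tau=(\mathbb E(\bar x_j-b^{\mathsf T}\bar u_e)^2)^{1/2}$. Draw a fresh $\bar g\sim\mathcal N(0,1)$ and set $\bar x_\ell=b^{\mathsf T}\bar v_e+\tau\bar g$. If $\tau>0$, append $(\bar x_j-b^{\mathsf T}\bar u_e)/\tau$ to $\bar u_e$ and $\bar g$ to $\bar v_e$.
3. For a step $x_\ell=O_e^{\mathsf T}x_j$, do the same with $\bar u_e$ and $\bar v_e$ exchanged.

At the end, $\bar u_e,\bar v_e\in\mathbb R^{k_e}$ both have second moment matrix $I$. In general they are dependent. Let $\bar z$ be the scalar counterpart of $z$.

**Potential.** For positive semidefinite $k_e\times k_e$ matrices $\Lambda=(\Lambda_e^u,\Lambda_e^v)_{e\le m}$, consider the observations

$$\bar z+\mathcal N(0,I),\qquad(\Lambda_e^u)^{1/2}\bar u_e+\mathcal N(0,I),\qquad(\Lambda_e^v)^{1/2}\bar v_e+\mathcal N(0,I),\tag{3}$$

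with independent noises. Let $\mathcal I(\Lambda)$ be their mutual information with $(\bar z,\bar u,\bar v)$, given $\bar a$. Let $M_e^u(\Lambda)$ and $M_e^v(\Lambda)$ be the expected posterior covariances of $\bar u_e$ and $\bar v_e$, given $\bar a$ and all of (3). Define

$$\Phi(\Lambda)=\mathcal I(\Lambda)-\frac12\sum_e\log\det(I+\Lambda_e^u+\Lambda_e^v),$$

$$\mathcal F=\big\{\Lambda\succeq0:\ M_e^u(\Lambda),\,M_e^v(\Lambda)\preceq(I+\Lambda_e^u+\Lambda_e^v)^{-1}\ \text{for all }e\big\}.$$

The set $\mathcal F$ contains $0$.

## 4. Main Result

We need two assumptions.

**Assumption 1.** Each $\varphi_\ell$ is continuous. It is Lipschitz in its arguments other than $a$, uniformly over $a\in\mathcal A$.

**Assumption 2.** The empirical law of $a_1,\dots,a_n$ converges weakly, and $\mathbb E|\xi_1|^2<\infty$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) The mutual information converges:*

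$$\lim_{n\to\infty}\frac1nI(\xi;Y\mid O)=\Phi_*:=\inf_{\Lambda\in\mathcal F}\Phi(\Lambda).$$

*(b) Suppose that one column of $z$ is $\sqrt\gamma\,x_\ell$ and that nothing else depends on $\gamma$. Then $\Phi_*(\gamma)$ is concave, and for all but countably many $\gamma>0$,*

$$\lim_{n\to\infty}\frac1n\mathbb E\big|x_\ell-\mathbb E[x_\ell\mid Y,O]\big|^2=2\Phi_*'(\gamma).$$

*(c) Both statements remain true when some of the known weight matrices are i.i.d. Gaussian. Each is represented as in Section 3 and adds an independent quarter-circle component to $\bar a$.*

The formula can be read in terms of message passing. Suppose that the MMSE matrices are invertible, and define a map $\mathcal T$ by

$$\mathcal T(\Lambda)_e^v=M_e^u(\Lambda)^{-1}-I-\Lambda_e^u,\qquad\mathcal T(\Lambda)_e^u=M_e^v(\Lambda)^{-1}-I-\Lambda_e^v.$$

This has the form of a vector AMP state evolution. By (G2) in Appendix A it preserves the semidefinite order, and $\mathcal F=\{\Lambda\succeq0:\Lambda\preceq\mathcal T(\Lambda)\}$. For $\Lambda\in\mathcal F$, the segment from $\Lambda$ to $\mathcal T(\Lambda)$ therefore lies in $\mathcal F$, where $\nabla\Phi\preceq0$. If $\mathcal T$ is bounded, its iterates increase to a fixed point. In that case $\Phi_*$ is the smallest value of $\Phi$ over the fixed points of $\mathcal T$.

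**Remarks on Assumptions.** Assumption 1 includes ReLU, tanh and linear units, but not discontinuous activations. The depth is fixed before $n\to\infty$, and the Haar matrices have a common size. The theorem describes optimal inference and makes no claim that an efficient algorithm attains it.

## 5. Examples

**A skip connection.** Let $\xi\sim\mathcal N(0,I_n)$ and $z=\sqrt\gamma(\xi+O\xi)$. Then $\bar u$ and $\bar v$ are independent standard Gaussians, and

$$\Phi=\frac12\log\frac{(1+\gamma+\lambda^u)(1+\gamma+\lambda^v)-\gamma^2}{1+\lambda^u+\lambda^v}.$$

The constraints are $\lambda(1+\lambda)\le\gamma$ for both $\lambda=\lambda^u$ and $\lambda=\lambda^v$. The minimum occurs when both are tight, so

$$\Phi_*=\frac12\log\frac{1+2\gamma+\sqrt{1+4\gamma}}2=\frac1{4\pi}\int_0^{2\pi}\log\big(1+\gamma|1+e^{i\theta}|^2\big)\,d\theta.$$

This agrees with the direct calculation from the eigenvalues of $O$. The constraints cannot be dropped: taking $\lambda^v=0$ and $\lambda^u\to\infty$ gives the smaller value $\frac12\log(1+\gamma)$.

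**Tying changes the answer.** Compare $\xi+O\xi+O^2\xi$ with $\xi+O_1\xi+O_2O_1\xi$. In both cases the three summands become independent standard Gaussians. Write either map as $B\xi$. Then $n^{-1}\mathrm{tr}(BB^{\mathsf T})^2$ tends to $19$ in the first case and to $15$ in the second, so the mutual informations differ at order $\gamma^2$. In Theorem 1, the first network has one pair of $2\times2$ parameters and the second has two pairs of scalars.

**Recurrent networks.** Run (1) for $k$ steps with $W=O$. The scalar model is $\bar x_{j+1}=\varphi(\bar h_j+\bar\xi^{(j)})$, where $\bar h$ is centered Gaussian with covariance $Q_{ij}=\mathbb E\bar x_i\bar x_j$. If $Q\succ0$, we may take $\bar u=Q^{-1/2}(\bar x_j)_{j\le k}$ and $\bar v=Q^{-1/2}\bar h$, since a common rotation of $\bar u$ and $\bar v$ does not affect $\Phi_*$. Theorem 1 then gives the optimal error in estimating the observed states from the whole noisy trajectory.

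**Label information after gradient descent.** Let a Gaussian feature matrix $W$ produce labels $\varphi(W\beta,\text{noise})$, with $\varphi$ Lipschitz and $\beta$ i.i.d. Run a fixed number of gradient steps from zero, on a loss whose derivative is jointly Lipschitz in the label and the prediction. Release the final weights with Gaussian noise added.

This computation alternates $W$ and $W^{\mathsf T}$, so it has the form (2). Given $W$, the trained weights depend on $\xi$ only through the labels. Hence $n^{-1}I(\text{labels};\text{release}\mid W)\to\Phi_*$. The loss need not be convex.

## 6. Conclusions

We have computed the limiting mutual information and MMSE for wide random networks with arbitrary reuse of weights. Each Haar matrix contributes two matrix parameters, one log-determinant and two semidefinite constraints. Depth growing with the width, and discontinuous activations, remain open.

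## Appendix A. Notation and Gaussian Channels

We write $\langle A,B\rangle=\mathrm{tr}\,A^{\mathsf T}B$, $|A|$ for the Frobenius norm, and $[A,B]=AB-BA$. Constants $c$ may change from line to line and never depend on $n$.

**Block matrices.** Let $\mathbb S$ be the space of symmetric block-diagonal matrices with one block of size $2k_e$ for each $e$. Let $p=2\sum_ek_e$. Define $\epsilon,R_t\in\mathbb S$ by their blocks

$$\epsilon_e=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad(R_t)_e=\begin{pmatrix}I&tI\\tI&I\end{pmatrix}.$$

For $A\in\mathbb S$, set

$$\hat A=\epsilon A\epsilon,\qquad A^o=(A-\hat A)/2,\qquad T_sA=A-(1-s)A^o.$$

Thus $T_s$ multiplies the off-diagonal part of each block by $s$. Let $\mathbb D=\{A\in\mathbb S:A^o=0\}$, and let $\mathbb S_+,\mathbb D_+$ denote the positive semidefinite cones. We regard $\Lambda$ and $M(\Lambda)$ as elements of $\mathbb D_+$. The map $\Lambda\mapsto\Lambda^\sharp$ exchanges $\Lambda_e^u$ and $\Lambda_e^v$. In this notation, $\Lambda\in\mathcal F$ means $M(\Lambda)\preceq(I+\Lambda+\Lambda^\sharp)^{-1}$.

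Expanding the commutators gives

$$\langle[\epsilon,A],[B,\epsilon]\rangle=-4\langle A,B^o\rangle,\qquad A,B\in\mathbb S.\tag{4}$$

For $\Gamma\in\mathbb D_+$ and $0\le t<1$, Schur complements give

$$T_0\big[(R_t^{-1}+\Gamma)^{-1}\big]=\big(I+g_t(\Gamma^\sharp)+\Gamma\big)^{-1},\qquad g_t(x)=\frac{t^2x}{1+(1-t^2)x}\le x.\tag{5}$$

**Gaussian channels.** Let $X$ be a square-integrable $n\times p$ array with arbitrary side information. A channel of strength $S\in\mathbb S_+$ reveals $XS+N'S^{1/2}$, where $N'$ is fresh standard Gaussian noise. Strengths of independent channels add. Let $C_n(S)\in\mathbb S$ consist of the diagonal blocks of $n^{-1}\mathbb E[E^{\mathsf T}E]$, where $E$ is $X$ minus its posterior mean. We use the following standard facts (Palomar & Verdú, 2006; Payaró & Palomar, 2009).

- **(G1)** The conditional mutual information, divided by $n$, is concave in $S$ with gradient $C_n(S)/2$. The function $C_n$ is continuous on $\mathbb S_+$.
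- **(G2)** For $S'\succeq0$, we have $C_n(S+S')\preceq C_n(S)(I+S'C_n(S))^{-1}$. The right side is the error of the best linear correction based on the new channel.
- **(G3)** If $X$ is bounded and $\mathbf C$ is the posterior covariance of all its entries, then $\frac d{ds}\mathrm{tr}\,C_n(S+sI)=-n^{-1}\mathbb E|\mathbf C|^2$.
- **(G4)** $|I(X;X+N')-I(X';X'+N')|\le(\|X\|_{L^2}+\|X'\|_{L^2})\|X-X'\|_{L^2}$. Indeed, along $X_s=X+s(X'-X)$ the derivative of the information is $\mathbb E\langle X'-X,X_s-\mathbb E[X_s\mid X_s+N']\rangle$.

**Closeness.** A configuration $\omega$ is a finite list of rotations and arrays with $n$ rows. We measure differences of rotations in operator norm, and arrays in the norm $|\cdot|/\sqrt n$. Let $\|\omega\|$ be the sum of these norms over the arrays. Two random configurations are *close* if their distance tends to zero in probability.

A sequence of functions is *tame* if, uniformly in $n$, it is bounded by $c(1+\|\omega\|)$ and Lipschitz on each set $\{\|\omega\|\le\rho\}$. All configurations below have bounded $\mathbb E\|\omega\|^2$. Tame functions of close configurations therefore differ by $o(1)$ in $L^1$.

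## Appendix B. Coupling with the Scalar Model

Run the scalar model on each row $i$, using $(a_i,\xi_i)$, independent Gaussians, and the coefficients $b,\tau$ of Section 3. This gives arrays $\tilde x_\ell,\tilde z,\tilde U_e,\tilde V_e$ with independent rows. Apply Gram–Schmidt to $\tilde U_e$ and $\tilde V_e$ to obtain $U_e,V_e$ with $U_e^{\mathsf T}U_e=V_e^{\mathsf T}V_e=nI$. If a column depends linearly on earlier ones, complete the frame by a fixed measurable rule.

**Lemma 1.** *These arrays can be coupled with the network so that $n^{-1}\mathbb E|x_\ell-\tilde x_\ell|^2\to0$ for every $\ell$. Moreover, given $\xi$ and all these arrays, the $O_e$ are independent and uniform on $\{O_e\in SO(n):O_eU_e=V_e\}$.*

*Proof.* Start from $(O,\xi)$ and proceed step by step, maintaining the stated conditional law. Consider a step $x_\ell=O_ex_j$ with $\tau>0$. The new column $u$ of $U_e$ is determined by the past. Given the past, $O_eu$ is uniform on the sphere of radius $\sqrt n$ orthogonal to the current $V_e$.

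Multiply $O_eu/\sqrt n$ by an independent chi variable of the appropriate dimension, and add an independent standard Gaussian in the span of $V_e$. The result $g$ is standard Gaussian and independent of the past. Use it as the new column of $\tilde V_e$. Gram–Schmidt turns $g$ into $O_eu$, and $g$ reveals nothing else about $O$. Transposed steps are symmetric, and steps with $\tau=0$ reveal nothing.

The squared row norms are uniformly integrable, so empirical second moments converge to those of the scalar model. In particular, $(U_e,V_e)$ is close to $(\tilde U_e,\tilde V_e)$. At the step above, $\tilde x_j$ is close to $U_eb+\tau u$, including when $\tau=0$. Hence $O_e\tilde x_j$ is close to $V_eb+\tau O_eu$, and so to $\tilde x_\ell$. Coordinatewise steps preserve closeness by Assumption 1. Induction and uniform integrability finish the proof. ∎

Project $\tilde z$, and the input $\xi$ of the true network, onto balls of radius $\rho\sqrt n$. For large fixed $\rho$, the projections act as the identity with probability tending to one. By (G4) they change the mutual informations by $o(n)$. We may thus assume that $|z|,|\tilde z|\le c\sqrt n$ and that the true network is Lipschitz in $(O,\xi)$ for the distance of Appendix A.

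Set $X=(U,V,\tilde z)$, $\tilde Y=\tilde z+N$ and $J(\Lambda)=\mathcal I(\Lambda)-\mathcal I(0)$. Mutual information is additive over independent rows, and by (G4) each row's contribution is continuous in $a_i$. Lemma 1 and (G4) therefore give

$$\tfrac1nI(z;Y)\to\mathcal I(0),\qquad\tfrac1nI\big(X;\text{a channel of strength }\Lambda\text{ on }(U,V)\mid\tilde Y\big)\to J(\Lambda)\tag{6}$$

for $\Lambda\in\mathbb D_+$.

## Appendix C. The Weights as Observations

For rotations $O'=(O'_e)$, let $X_{O'}$ be the $n\times p$ array with blocks $[O'_eU_e,V_e]$. Gram matrices and rotations are taken separately for each $e$, and we omit this index when possible.

For $0\le t<1$ and $S\in\mathbb S_+$, define *model $(t,S)$* as follows. Given $X$, draw $O'$ with density

$$\ell_t(O'\mid X)\propto\exp\big(-\tfrac12\langle X_{O'}R_t^{-1},X_{O'}\rangle\big)$$

with respect to Haar measure. Its normalizing constant does not depend on $X$. Then observe $h=X_{O'}S+N'S^{1/2}$. Put

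$$F_n(t,S)=\tfrac1nI(X;O',h\mid\tilde Y),\qquad K=R_t^{-1}+S.$$

The $k\times k$ corner $B$ of a Haar matrix has density proportional to $\det(I-B^{\mathsf T}B)^{(n-2k-1)/2}$ (Meckes, 2019). The function $A\mapsto\log\det A-\langle R_t^{-1},A\rangle$ has the unique maximizer $R_t$. Laplace's method therefore gives

$$n^{-1}X_{O'}^{\mathsf T}X_{O'}\to R_t\ \text{ in probability},\qquad n^{-1}\mathbb E\log\ell_t\to-\tfrac12\log\det R_t.\tag{7}$$

Relative to the law of $X$ given $\tilde Y$, the posterior has density $e^{H_K}/Z_K$, where

$$H_K=-\tfrac12\langle X_{O'}K,X_{O'}\rangle+\langle h,X_{O'}\rangle$$

and $Z_K$ is the normalizer. The function $i_K=(H_K-\log Z_K)/n$ is tame, and $\mathbb Ei_K=F_n(t,S)$. For any other joint law of $(O',h)$ with $(X,\tilde Y)$, nonnegativity of relative entropy gives

$$\mathbb Ei_K\le n^{-1}I(X;O',h\mid\tilde Y).\tag{8}$$

Pairs of rotations with $\gamma_1U=U$ and $\gamma_2V=V$ form a group, which acts isometrically by $(O',h)\mapsto(\gamma_2O'\gamma_1^{\mathsf T},\gamma_2h)$. Call $(O',h)$ *invariant* if its law given $(X,\tilde Y)$ is preserved by this action. Model $(t,S)$ is invariant.

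**Lemma 2.** *Let $(O',h')$ and $(O'',h'')$ be invariant. Suppose that the normalized Gram matrices of $[X_{O'},h']$ and $[X_{O''},h'']$ converge in probability to the same positive definite matrix. Then the two pairs can be coupled, given $(X,\tilde Y)$, so that they are close. The same holds with $h',h''$ absent.*

*Proof.* Apply Gram–Schmidt to $[V,O'U,h']$ and $[V,O''U,h'']$. The normalized triangular factors have the same limit. A rotation $\gamma_2$ taking the second frame to the first therefore fixes $V$ and makes $(\gamma_2O''U,\gamma_2h'')$ close to $(O'U,h')$.

There is a rotation $\gamma_3$ close to $I$ with $\gamma_3\gamma_2O''U=O'U$. It can be chosen within a subspace of dimension $2k$, so this closeness is uniform in $n$. Now $\gamma_1=O'^{\mathsf T}\gamma_3\gamma_2O''$ fixes $U$, and $\gamma_2O''\gamma_1^{\mathsf T}=\gamma_3^{\mathsf T}O'$ is close to $O'$. Finally, apply a common uniform group element to both pairs. By invariance, this restores their original conditional laws. ∎

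**Lemma 3.** *If $S,S'\succ0$ and $R_t^{-1}+S=R_{t'}^{-1}+S'$, then $F_n(t,S)-F_n(t',S')\to0$.*

*Proof.* We transform the data of the first model into approximate data of the second. Let $\Sigma=K^{-1}$ and $\mu=h\Sigma$. By (7), the normalized Gram matrix of $[X_{O'}-\mu,\mu]$ tends to $\mathrm{diag}(\Sigma,R_t-\Sigma)\succ0$.

The matrices $R_t-\Sigma$ and $R_{t'}-\Sigma$ have the same diagonal blocks. Hence some $q_1\in SO(2k)$ takes the first $k$ columns of $(R_t-\Sigma)^{1/2}$ to those of $(R_{t'}-\Sigma)^{1/2}$. Choose $q_2$ likewise for the last $k$ columns. Set

$$Q=\mu(\mu^{\mathsf T}\mu)^{-1/2},\qquad G_i=I+Q(q_i-I)Q^{\mathsf T},\qquad\mu'=\sqrt n\,Q(R_{t'}-\Sigma)^{1/2},$$

and let $O''=G_2^{\mathsf T}G_1O'$ and $h''=G_2^{\mathsf T}\mu'K$.

This pair is invariant and is a function of $(O',h)$. The rotations $G_i$ move $X_{O'}-\mu$ by $o(\sqrt n)$, so $G_2X_{O''}$ is close to $(X_{O'}-\mu)+\mu'$. The Gram matrix of $[X_{O''},h'']$ therefore has the same limit as in model $(t',S')$. By Lemma 2, tameness and (8), $F_n(t,S)\ge F_n(t',S')-o(1)$. Exchange the two models for the reverse bound. ∎

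We next relate $O'$ to the actual weights. Let $G$ be an independent Haar conjugate of a direct sum of planar rotations by $\arccos t$, with one fixed direction if $n$ is odd. Then $\|G-I\|_{\rm op}=\sqrt{2-2t}$ and $V^{\mathsf T}GV/n\to tI$. By Lemma 1, $GO$ is invariant. Lemma 2 gives a coupling in which

$$(O',\tilde Y)\ \text{ is close to }\ (GO,Y).\tag{9}$$

**Lemma 4.** *In model $(t,S)$, we have $\mathbb E|i_K-\mathbb Ei_K|\to0$.*

*Proof.* By (7), $H_K/n$ converges in $L^1$. The remaining term, $n^{-1}\log Z_K$, is a tame function of $(\tilde Y,O',h)$.

The columns of $\tilde U,\tilde V$ are fixed linear combinations of the $\tilde x_\ell$. By Lemma 1 and (9), $(\tilde Y,O',h)$ is thus close to a bounded Lipschitz function of independent Haar matrices, Gaussian arrays and $\xi$. Here we project the noise arrays onto large balls.

Up to an arbitrarily small $L^2$ error, each $\xi_i$ is a Lipschitz function of an independent standard Gaussian. After this replacement, the Poincaré inequalities for Gaussian measure and for $SO(n)$, the latter with constant $c/n$ (Meckes, 2019), give variance $O(1/n)$. ∎

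**Lemma 5.** *Let $d_n(t)=-\frac12\log\det R_t-F_n(t,0)$. There is a constant $c$, independent of $t$, such that*

$$\tfrac1nI(O;Y)-c\sqrt{1-t}-o(1)\le d_n(t)\le\tfrac1nI(O;Y)+o(1).$$

*Proof.* Let $p_t(\cdot\mid y)$ be the density of $O'$ given $\tilde Y=y$, and $p(\cdot\mid y)$ that of $O$ given $Y=y$. Both are taken with respect to Haar measure. By Bayes' rule, $n^{-1}\log p_t$ and $n^{-1}\log p$ are tame. The latter is $c(1+|y|/\sqrt n)$-Lipschitz in $O$.

By (7) and the chain rule, $d_n(t)=n^{-1}\mathbb E\log p_t(O'\mid\tilde Y)+o(1)$. Since $GO$ is Haar distributed and $G$ is independent of $(O,Y)$,

$$\mathbb E\log p_t(GO\mid Y)\le I(GO;Y)\le I(O;Y).$$

With (9), this gives the upper bound. For the lower bound,

$$\mathbb E\log p_t(O'\mid\tilde Y)\ge\mathbb E\log p(O'\mid\tilde Y)\ge\mathbb E\log p(O\mid Y)-cn\sqrt{1-t}-o(n).\qquad∎$$

## Appendix D. An Equation for the Limiting Information

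Let $\mathcal K=\{K\in\mathbb S:K\succ R_t^{-1}\text{ for some }t\in[0,1)\}$. This set is open and is preserved by adding elements of $\mathbb S_+$. It is convex, because matrix inversion is operator convex and $R_t$ is affine in $t$.

The functions $F_n(t,\cdot)$ are locally bounded and uniformly Lipschitz. Along a subsequence, they converge for every rational $t$. By Lemma 3, their limits have the form

$$F_n(t,S)\to F(R_t^{-1}+S)$$

for a single function $F$ on $\mathcal K$, extended continuously to the boundary. By (G1), $F$ is concave and nondecreasing. Where $F$ is differentiable, write $C(K)=2\nabla F(K)$. At such points, the MMSE matrix $C_n$ of $X_{O'}$ converges to $C(K)$.

**Proposition 1.** *Every such limit $F$ has the following properties.*

*(a) For $0\prec\Lambda\in\mathbb D$ and $S\in\mathbb S_+$, we have $F(I+\Lambda)=J(\Lambda)$ and*

$$F(I+\Lambda+S)\le J(\Lambda)+\tfrac12\log\det(I+M(\Lambda)S).$$

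*(b) At points of differentiability, $0\preceq C(K)\preceq K^{-1}$. Also $C(K+S)\preceq C(K)(I+SC(K))^{-1}$ for $S\succeq0$.*

*(c) At points of differentiability, $C=C(K)$ satisfies*

$$[C,\epsilon]=C[\epsilon,K]C.\tag{10}$$

*For invertible $C$, this says that $C^{-1}-K\in\mathbb D$.*

*Proof.* (a) In model $(0,\Lambda)$, the data are equivalent to a channel of strength $\Lambda$ on $(U,V)$ together with an independent Haar matrix. So (6) gives the equality. Since $\mathbb EO'=0$, the matrix $C_n$ lies in $\mathbb D$, and by concavity it tends to $M(\Lambda)$. Integrating (G2) gives the inequality.

(b) The estimator $hK^{-1}$ has limiting error matrix $K^{-1}$. The second claim is (G2).

(c) Fix a rational $t$, and let $\vartheta_n=n^{-2}\mathbb E|\mathbf C|^2$. By (G3), the integral of $\vartheta_n$ over any compact set of $S$ is $O(1/n)$. By Fatou's lemma, for almost every $S$ we have $\vartheta_n\to0$ along a further subsequence. The gradient of a concave function is continuous on the set where it exists. It therefore suffices to treat such an $S\succ0$ at which $F$ is differentiable.

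*Concentration.* Write $\mathbb E_*$ for expectation given the data. Let $X^1,X^2,X^3$ be independent posterior samples of $X_{O'}$, and set

$$D=(X^1-X^2)/\sqrt2,\qquad P=(X^1+X^2)/\sqrt2,\qquad Q=D^{\mathsf T}D/n.$$

The inner product of a column of $X^1$ with a conditionally independent vector $w$ has variance at most $|\mathbf C||w|^2$, given $w$ and the data. Also, each sample satisfies (7). Hence

$$D^{\mathsf T}P/n,\qquad D^{\mathsf T}X^3/n,\qquad D^{\mathsf T}h/n,\qquad Q-\mathbb E_*Q\qquad\text{tend to }0\text{ in }L^2.\tag{11}$$

We next show that $\mathbb E_*Q\to C$, using an idea of Reeves and Pfister (2019). Fix $B\in\mathbb S_+$ and add a channel of strength $sB$. Let $j_n(s)$ be its mutual information under the realized posterior, divided by $n$. By (G1), $j_n(s)\le s\langle B,\mathbb E_*Q\rangle/2$. Also $j_n(s)=\mathbb E_*[i_{K+sB}-i_K]$, so Lemma 4 gives $j_n(s)\to F(K+sB)-F(K)$ in $L^1$.

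The nonnegative variable $\langle B,\mathbb E_*Q\rangle-2j_n(s)/s$ has mean tending to zero as $n\to\infty$ and then $s\downarrow0$. Thus $\langle B,\mathbb E_*Q\rangle\to\langle B,C\rangle$. Since $Q$ is bounded, (11) gives $Q\to C$ in $L^2$.

*Integration by parts.* Fix $e$, and write $h=[O'b,h_2]$. Use $(O',b,h_2)$ as coordinates for the data. Relative to Haar measure, Lebesgue measure and two copies of the law of $X$ given $\tilde Y$, the data and two posterior samples have log density

$$H_K(X^1)+H_K(X^2)-\log Z_K-\tfrac12\langle hS^{-1},h\rangle+\text{const}.$$

Let $\partial_{ij}$ differentiate along $O'\mapsto\exp(s(e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}))O'$, with all other variables fixed. The terms $\langle h,X^1\rangle$ and $\langle h,X^2\rangle$ do not change. For an array $Z=[O'Z_1,Z_2]$ and symmetric $B$,

$$\partial_{ij}\langle ZB,Z\rangle=-(Z[\epsilon,B]Z^{\mathsf T})_{ij}.$$

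With $\Omega=[\epsilon,K]$, the derivatives of the log density therefore form the matrix

$$\Xi=\tfrac12\Big(D\Omega D^{\mathsf T}+P\Omega P^{\mathsf T}-\mathbb E_*\big[X^3\Omega(X^3)^{\mathsf T}\big]+h[\epsilon,S^{-1}]h^{\mathsf T}\Big).$$

Direct differentiation gives $\sum_{ij}\partial_{ij}(D_{i\alpha}D_{j\beta})=\frac{n-1}2[\epsilon,D^{\mathsf T}D]_{\alpha\beta}$. By invariance of Haar measure,

$$\tfrac{n-1}2\,\mathbb E[\epsilon,D^{\mathsf T}D]+\mathbb E\,D^{\mathsf T}\Xi D=0.$$

Divide by $n^2/2$ and use (11) to obtain $\mathbb E[\epsilon,Q]+\mathbb E\,Q\Omega Q\to0$. This proves (10). ∎

## Appendix E. Solving the Equation

Equation (10) holds only where $F$ is differentiable. Monotonicity of the MMSE matrix supplies inequalities at the remaining points. We write $\partial F$ for the superdifferential.

**Lemma 6.** *Let $F$ be concave on $\mathcal K$. Suppose that $C(\cdot)=2\nabla F$, where defined, reverses the semidefinite order and satisfies (10). Let $K\in\mathcal K$, $C\in2\partial F(K)$ and $\Omega=[\epsilon,K]$. Then*

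$$\langle\Omega,C\Omega C\rangle\le\langle\Omega,[C,\epsilon]\rangle,\tag{12}$$

*and, if $C\succ0$,*

$$\langle C^{-1}-K,C^o\rangle\le0.\tag{13}$$

*Proof.* Let $\zeta=\sum_j\zeta_jB_j$, where the $B_j\succeq0$ form a basis of $\mathbb S$ and the $\zeta_j$ are independent and uniform on $[0,1]$. Let $K_\eta$ maximize

$$K'\mapsto\mathbb EF(K'+\eta\zeta)-\tfrac12\langle C,K'\rangle-|K'-K|^2$$

over a small ball around $K$. As $\eta\downarrow0$, we have $K_\eta\to K$. Stationarity then shows that $C_\eta=C(K_\eta+\eta\zeta)$ has mean tending to $C$.

Define a self-adjoint operator on matrices by $\mathcal L_\eta A=\mathbb E[C_\eta AC_\eta]$. We claim that

$$\langle A,\mathcal L_\eta A\rangle\ge\langle A,(\mathbb EC_\eta)A(\mathbb EC_\eta)\rangle.$$

This is the argument of Harris (1960). For a single variable $\zeta_j$, the difference of the two sides is $\frac12\mathbb E\langle A,\Delta A\Delta\rangle$, where $\Delta$ is the difference of two independent copies of $C_\eta$. By monotonicity $\Delta$ is positive or negative semidefinite, so this term is nonnegative. Averaging preserves monotonicity in the other variables, so they can be integrated out one at a time.

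By (10), any limit point $\mathcal L$ of $\mathcal L_\eta$ satisfies $\mathcal L\Omega=[C,\epsilon]$. It also satisfies $\langle A,\mathcal LA\rangle\ge\langle A,CAC\rangle$. Taking $A=\Omega$ gives (12). If $C\succ0$, invert the operator inequality. With $B=[C,\epsilon]$,

$$\langle\Omega,B\rangle=\langle B,\mathcal L^{-1}B\rangle\le\langle B,C^{-1}BC^{-1}\rangle=\langle[\epsilon,C^{-1}],B\rangle.$$

By (4), this is (13). ∎

For $K_1\in\mathcal K$ and $\Gamma\in\mathbb D_+$, define the path

$$C_s=T_s\big[(K_1+\Gamma)^{-1}\big],\qquad K_s=C_s^{-1}-\Gamma,\qquad0\le s\le1.\tag{14}$$

Its endpoint $K_0$ lies in $\mathbb D$, where $F$ is known. The whole path lies in $\mathcal K$. Indeed, $\Sigma\mapsto(\Sigma^{-1}+\Gamma)^{-1}$ is operator concave and commutes with conjugation by $\epsilon$, while $T_s\Sigma$ is an average of $\Sigma$ and $\hat\Sigma$. So $K_1\succ R_t^{-1}$ implies $K_s^{-1}\preceq T_s[K_1^{-1}]\prec R_{st}$.

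### E.1. An upper bound along paths

**Proposition 2.** *Let $F$ be as in Proposition 1, and write $K_0=I+\Lambda$ in (14). If $M(\Lambda)\preceq C_0$, then*

$$F(K_1)+\tfrac12\log\det C_1\le J(\Lambda)+\tfrac12\log\det C_0.$$

*Proof.* For $0<\delta<1$, consider on $[0,1]\times\mathbb S_+$ the function

$$\psi(s,S)=F(K_s+S)-\tfrac{1+\delta}2\log\det(C_s^{-1}+S)-\sqrt\delta\,s.$$

Since $K_s\preceq K_0+csI$, Proposition 1(a) shows that $\psi\to-\infty$ as $|S|\to\infty$. It also gives

$$\psi(s,S)\le J(\Lambda)+\tfrac12\log\det C_0+c(s+\delta),\tag{15}$$

where constants depend only on the path. It suffices to prove that $s\le c\sqrt\delta$ at a maximizer. The claim then follows from $\psi(1,0)\le\max\psi$ by letting $\delta\downarrow0$.

Suppose that $s>0$ at a maximizer. Put $K=K_s+S$ and $A=(K+\Gamma)^{-1}\preceq C_s$. The first-order conditions give a matrix $C\in2\partial F(K)$ such that $D=(1+\delta)A-C$ and $\nu=C_s^{-1}DC_s^{-1}$ satisfy

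$$D\succeq0,\qquad DS=0,\qquad\langle\nu,C_s^o\rangle\ge2\sqrt\delta\,s.\tag{16}$$

One supergradient serves for all feasible directions, by the minimax theorem. Since $C\succeq0$, we have $\nu\preceq2C_s^{-1}$. Since $DS=0$, we have $\nu=A^{-1}DA^{-1}$ and $\nu(C_s-A)=0$. Using also $\hat C_s\succeq\hat A$, we get

$$2\langle\nu,C_s^o\rangle\le\langle\nu,A-\hat A\rangle.\tag{17}$$

Here $\Omega=[\epsilon,K]=[\epsilon,A^{-1}]$. Expanding gives

$$\begin{aligned}
\langle\Omega,A\Omega A\rangle=\langle\Omega,[A,\epsilon]\rangle&=2\langle\hat A^{-1},A\rangle-2p,\\
\langle\Omega,A\Omega D\rangle=\langle\Omega,D\Omega A\rangle&=\langle\nu,\hat A-2A\rangle+\langle\hat A^{-1},D\rangle,\\
\langle\Omega,[D,\epsilon]\rangle&=2\langle\hat A^{-1},D\rangle-2\langle\nu,A\rangle.
\end{aligned}$$

Insert $C=(1+\delta)A-D$ into (12), and drop $\langle\Omega,D\Omega D\rangle\ge0$. The result is

$$\langle\nu,A-\hat A\rangle+\delta\langle\hat A^{-1},C\rangle+2\delta\langle\nu,A\rangle\le\delta(1+\delta)p+\delta\langle\nu,\hat A\rangle.$$

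The second and third terms on the left are nonnegative, and the right side is at most $c\delta$. With (16) and (17), this gives $s\le c\sqrt\delta$. ∎

### E.2. Equality along almost every gradient path

**Proposition 3.** *Let $F$ be locally strongly concave on $\mathcal K$, with positive definite supergradients. Suppose that $C(\cdot)=2\nabla F$, where defined, reverses the semidefinite order and satisfies $C(K)^{-1}-K\in\mathbb D_+$. For almost every $K_1$, the path (14) with $\Gamma=C(K_1)^{-1}-K_1$ satisfies*

$$C_0\in2\partial F(K_0),\qquad F(K_1)+\tfrac12\log\det C_1=F(K_0)+\tfrac12\log\det C_0.$$

*Proof.* Let $F^*(C)=\sup_{K\in\mathcal K}\{F(K)-\langle K,C\rangle/2\}$ and $\mathcal C=\bigcup_K2\partial F(K)$. By strong concavity, $\mathcal C$ is open. On $\mathcal C$, the maximizer $K(C)=-2\nabla F^*(C)$ is unique and locally Lipschitz. Define

$$\Theta(C)=F^*(C)+\tfrac12\log\det C-\tfrac12\langle\Gamma,C\rangle+\text{const},\qquad\Theta(C_1)=0.$$

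By (13), $r\mapsto\Theta(T_rC)$ is nonincreasing while $r>0$ and $T_rC\in\mathcal C$.

Choose $K_1$ with two properties. First, $F$ is twice differentiable at $K_1$. Second, $K(\cdot)$ is differentiable at $C_s$ for almost every $s$ with $C_s\in\mathcal C$. The first holds almost everywhere by Alexandrov's theorem. The second holds for almost every $C_1$ by Rademacher's and Fubini's theorems. It then holds for almost every $K_1$, because $K(\cdot)$ maps null sets to null sets.

Set

$$\Delta_s(C)=\tfrac12\big(\langle C_s^{-1},C\rangle-p-\log\det(C_s^{-1}C)\big),\qquad\mathcal G_s=\Theta+\Delta_s.$$

Up to a constant, $\mathcal G_s(C)$ equals $F^*(C)+\langle K_s,C\rangle/2$, so it is convex. Suppose that $0<s<s'$ and that the path between these times lies in $\mathcal C$. With $T=T_{s'/s}$ and $v$ small, monotonicity of $\Theta$ gives

$$\mathcal G_s(C_s+v)\ge\mathcal G_{s'}(C_{s'}+Tv)+\Delta_s(C_s+v)-\Delta_{s'}(C_{s'}+Tv).\tag{18}$$

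Note that $|Tv|\ge|v|$. For $s$ bounded away from zero, the last difference is at most $c(s'-s)|v|^2$ in absolute value.

Call $s\in(0,1]$ *good* if $C_s\in\mathcal C$, $\mathcal G_s(C_s)=0$, and

$$\kappa(s):=\liminf_{v\to0}\mathcal G_s(C_s+v)/|v|^2>0.$$

At a good time, $C_s$ is the unique minimizer of $\mathcal G_s$. Hence $K(C_s)=K_s$ and $2\partial F(K_s)=\{C_s\}$. Time $1$ is good, by twice differentiability. We show that every $s\in(0,1]$ is good.

*Step 1: times slightly before a good time $s'$ are good.* Let $\kappa=\kappa(s')$. By (18), there is $\rho>0$ such that, for all $s<s'$ near $s'$,

$$\mathcal G_s(C_s+v)\ge\kappa|v|^2/4\qquad\text{for }|v|\le\rho.$$

Write $C_s=\sum_jw_jC^{(j)}$ as a convex combination of limits of $C(\cdot)$ at the point $K(C_s)$ (Rockafellar, 1970, Theorem 25.6). Then $(C^{(j)})^{-1}-K(C_s)\in\mathbb D$. By upper semicontinuity of $\partial F$, all $C^{(j)}$ lie within $\rho$ of $C_s$ when $s$ is near $s'$. Since $F^*$ is affine on each set $2\partial F(K)$,

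$$\alpha(s):=\Theta(C_s)=\sum_jw_j\,\mathcal G_s(C^{(j)})\ge\frac\kappa4\sum_jw_j|C^{(j)}-C_s|^2.$$

On the other hand, Taylor expansion of the inverse gives

$$|\alpha'(s)|=\frac12\Big|\Big\langle C_s^{-1}-\sum_jw_j(C^{(j)})^{-1},\,C_1^o\Big\rangle\Big|\le c\sum_jw_j|C^{(j)}-C_s|^2.$$

As $\alpha(s')=0$, Grönwall's inequality gives $\alpha(s)=0$. Thus $s$ is good.

*Step 2: $\kappa$ stays positive.* Suppose that all times in $(s_0,1]$ are good, with $s_0>0$. By continuity, $C_{s_0}\in2\partial F(K_{s_0})$ and $\mathcal G_{s_0}(C_{s_0})=0$. By (18), $\kappa(s_0)\ge\kappa(s)-c(s-s_0)$. It therefore suffices to bound $\kappa$ below almost everywhere on $(s_0,1]$.

Take $s$ in this interval such that $K(\cdot)$ is differentiable at $C_s$. Then $\mathcal G_s(C_s+v)=\langle v,\mathcal Hv\rangle+o(|v|^2)$, where the self-adjoint operator $\mathcal H$ has smallest eigenvalue $\kappa(s)$. At differentiability points $K$ near $K_s$,

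$$C(K)=C_s-\tfrac14\mathcal H^{-1}(K-K_s)+o(|K-K_s|).$$

Since $C(\cdot)$ reverses order, $\mathcal H^{-1}$ preserves $\mathbb S_+$. For $v=v_+-v_-$ split into positive and negative parts, passing to $v_++v_-$ preserves the norm and does not decrease $\langle v,\mathcal H^{-1}v\rangle$. Hence there is a unit $v\succeq0$ with $\mathcal Hv=\kappa(s)v$.

Put $B=C_s^{-1}vC_s^{-1}\succeq0$. Linearizing the relation $C(K)^{-1}-K\in\mathbb D$ gives $B^o=4\kappa(s)v^o$.

The quadratic part of $\Delta_{rs}(C_{rs}+T_rv)$ is $q(r)=\frac14\mathrm{tr}\big[((T_rC_s)^{-1}T_rv)^2\big]$. With $B_0=T_0B\succeq0$,

$$2q'(1)=\langle B,v^o\rangle-\langle BC_sB,C_s^o\rangle\le-\mathrm{tr}(B_0C_s^oB_0C_s^o)+c\kappa(s)\le c\kappa(s).$$

Applying (18) in the direction $v$ now gives, for $s<s'\le1$,

$$\kappa(s)\ge\kappa(s')-c(s'-s)\kappa(s)-c(s'-s)^2.$$

The constant is uniform on $[s_0,1]$. Iterating over finer and finer partitions by such times yields $\kappa(s)\ge e^{-c}\kappa(1)$. So $s_0$ is good.

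The two steps show that all $s\in(0,1]$ are good. At a good time,

$$F(K_s)+\tfrac12\log\det C_s=F^*(C_s)+\tfrac12\langle K_s,C_s\rangle+\tfrac12\log\det C_s=\Theta(C_s)+\text{const},$$

and $\Theta(C_s)=0$. Let $s\downarrow0$ to finish. ∎

## Appendix F. Proof of Theorem 1

Take any subsequence along which the bounded sequence $n^{-1}I(O;Y)$ converges. Pass to a further subsequence with a limit $F$ as in Appendix D. Define

$$f(\Sigma)=F(\Sigma^{-1})+\tfrac12\log\det\Sigma.$$

The chain rule gives $I(\xi;Y\mid O)=I(z;Y)-I(O;Y)$. By (6) and Lemma 5, along this subsequence,

$$\tfrac1nI(\xi;Y\mid O)\to\mathcal I(0)+\lim_{t\uparrow1}f(R_t),\tag{19}$$

where $t$ runs through the rationals. We show that the right side equals $\Phi_*$.

**Upper bound.** Let $\Lambda\in\mathcal F$ and $\eta>0$. Use the path (14) with $\Gamma=\Lambda^\sharp$ and $K_1=R_t^{-1}+\eta I$. By (5),

$$K_0=I+\Lambda',\qquad\Lambda'=\eta I+g_t(\Lambda+\eta I).$$

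As $t\uparrow1$, we have $\Lambda'\to\Lambda+2\eta I$, so eventually $\Lambda'\succeq\Lambda$. Then (G2) and $\Lambda\in\mathcal F$ give $M(\Lambda')\preceq(I+\Lambda'+\Gamma)^{-1}=C_0$. Proposition 2 and monotonicity of $F$ yield

$$f(R_t)\le J(\Lambda')-\tfrac12\log\det(I+\Lambda'+\Gamma)+\tfrac12\log\det\big(I+R_t(\Gamma+\eta I)\big).$$

Let $t\uparrow1$ and then $\eta\downarrow0$. Since $\det(I+R_1\Gamma)=\prod_e\det(I+\Lambda_e^u+\Lambda_e^v)$, the right side tends to $\Phi(\Lambda)-\mathcal I(0)$.

**Lower bound.** The function $F$ need not be strongly concave, so we first change variables. Fix $t\in(0,1)$ and let $\sigma=1-t^2$. Define

$$Z=(t^2I+\sigma K)^{-1},\qquad\theta(K)=KZ=(t^2K^{-1}+\sigma I)^{-1},\qquad\tilde F(K)=F(\theta(K))-\tfrac12\log\det Z.$$

We check the hypotheses of Proposition 3 for $\tilde F$.

*Concavity.* The map $\theta$ sends $\mathcal K$ into itself, is a diffeomorphism onto its image, and is operator monotone and operator concave. Since $F$ is concave and nondecreasing, $\tilde F$ is locally strongly concave. Its doubled gradient is

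$$\tilde C=t^2ZCZ+\sigma Z\succeq\sigma Z,\qquad C=C(\theta(K)).\tag{20}$$

*Order reversal.* We have $t^2\tilde C=(I-\sigma\theta)C(I-\sigma\theta)+\sigma(I-\sigma\theta)$, which is increasing in $C$. Along a curve with $\dot\theta=S\succeq0$ and $\dot C=-CSC$, its derivative is $-BSB^{\mathsf T}\preceq0$, where $B=(I-\sigma\theta)C+\sigma I$. By Proposition 1(b), $C(\theta+S)$ lies below the endpoint of this curve. So $\tilde C$ reverses order.

*The equation.* In terms of $\Sigma=K^{-1}$ and $P=2\nabla f(\Sigma)=K-KCK$, the conditions $C\preceq K^{-1}$ and (10) read

$$P\succeq0,\qquad[P,\epsilon]=P[\epsilon,\Sigma]P.$$

Passing from $F$ to $\tilde F$ replaces $f(\Sigma)$ by $f(t^2\Sigma+\sigma I)$, which preserves both conditions. Hence $\tilde C^{-1}-K\in\mathbb D_+$. By (20), this matrix is at most $(t^2/\sigma)I$.

Now apply Proposition 3 to $\tilde F$ at a point $K_1$. Write $K_0=I+\Lambda'$. Then $\theta(K_0)=I+\Lambda$, where $\Lambda=g_t(\Lambda')\preceq\Lambda'$. By Proposition 1(a), the restriction of $\tilde F$ to $\mathbb D$ is differentiable at $K_0$. Therefore

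$$(K_0+\Gamma)^{-1}=t^2ZM(\Lambda)Z+\sigma Z,$$

with $Z$ evaluated at $K_0$. The map $M\mapsto t^2ZMZ+\sigma Z$ preserves order in both directions. It sends $(I+\Lambda+\Gamma)^{-1}$ to $(K_0+g_t(\Gamma))^{-1}\succeq(K_0+\Gamma)^{-1}$. It follows that

$$M(\Lambda)\preceq(I+\Lambda+\Gamma)^{-1}.\tag{21}$$

Let $K_1\to R_t^{-1}$ through points where Proposition 3 applies. Pass to a subsequence along which the bounded matrices $\Gamma$ converge. In the limit, (21) still holds and (5) gives $\Lambda'=g_t(\Gamma^\sharp)$. Thus $\Lambda^\sharp\preceq\Gamma$, and (21) shows that $\Lambda\in\mathcal F$.

It remains to compare values. The equality in Proposition 3 becomes

$$f(R_{t^3})=J(\Lambda)-\frac12\log\det(I+\Lambda)+\frac12\log\frac{\det(I+\Lambda')\det(I+R_t\Gamma)}{\det(I+\Lambda'+\Gamma)}.\tag{22}$$

For $A,B\succeq0$, define

$$\chi(A,B)=\frac12\log\frac{\det(I+A)\det(I+B)}{\det(I+A+B)}.$$

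This function is symmetric and nondecreasing in each argument. In each block $e$, a Schur complement gives

$$\det(I+R_t\Gamma)=\det(I+\Gamma^v)\,\frac{\det(I+\Lambda'^u+\Gamma^u)}{\det(I+\Lambda'^u)}.$$

The last term of (22) therefore equals $\sum_e\chi(\Lambda_e'^v,\Gamma_e^v)$, which is at least $\sum_e\chi(\Lambda_e^v,\Lambda_e^u)$. Consequently,

$$f(R_{t^3})\ge\Phi(\Lambda)-\mathcal I(0)\ge\Phi_*-\mathcal I(0).$$

Together with the upper bound and (19), this shows that every subsequential limit equals $\Phi_*$. This proves part (a).

**Part (b).** By (G1), $n^{-1}I(\xi;Y\mid O)$ is concave in $\gamma$, and its derivative is half the normalized MMSE. The limit is therefore concave, and the derivatives converge wherever it is differentiable.

**Part (c).** Write each Gaussian matrix as $O_2\,\mathrm{diag}(s)\,O_1$, with the three factors independent. The observation depends on these factors only through their product. Conditioning on the factors thus gives the same mutual information as conditioning on the matrix.

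With probability tending to one, $\max_i|s_i|\le3$. Because the singular values are in random order, the joint empirical law of all known parameters converges in probability to the stated limit. Applying part (a) conditionally, along almost surely convergent subsequences, gives convergence in probability of the conditional information.

After division by $n$, this information is bounded by a fixed polynomial in the operator norms of the Gaussian matrices. Those norms have bounded moments of every order, so expectations converge too. The MMSE statement follows as in part (b). ∎
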